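# Limits on approximate teleportation and channel simulation beyond every level of extendibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual reason that a zero-capacity resource fails to simulate a target channel is that the target is not sufficiently extendible. We find an obstruction that applies to targets of arbitrarily high extendibility. It holds for *lossy* resources, meaning finite-dimensional antidegradable channels or two-extendible states followed by erasure with a fixed probability $\gamma>0$. Any number of them may be used, together with local operations and one-way classical communication. Erasure and pure-loss channels of transmissivity below $1/2$ are covered. We prove that a sender holding $k$ copies of an unknown qubit cannot deliver even one copy with error below a positive constant depending only on $k$ and $\gamma$. The constant is explicit, though very small. Hence, for every $k$, some $k$-extendible channel cannot be simulated. For erasure channels with transmissivity in $(0,1/2)$, we also obtain two exact characterizations. A finite set of pure inputs can be mapped to some set of distinct pure outputs if and only if it is linearly independent. When the receiver ends with a qubit, a subspace is the range of a distributable state if and only if it is the range of a $k$-extendible state for every $k$. The proofs rest on an analytic continuation inequality that is independent of the number and dimension of the resources.

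## I. Introduction

A noisy state or channel is useful to the extent that it can imitate other channels. Holdsworth, Singh, and Wilde [1] cast approximate teleportation and approximate quantum error correction in this form. Building on [2, 3], they bounded the simulation error by replacing one-way local operations and classical communication (LOCC) with two-PPT-extendible channels. They asked what higher levels of extendibility would add. They also asked for further semi-definite constraints on one-way protocols, besides extendibility, positive partial transpose (PPT), and non-signaling.

The reach of extendibility is easiest to examine when the resource is in unlimited supply. A channel with positive quantum capacity then simulates everything. The erasure channel with transmissivity $\eta\le1/2$ has zero capacity [4], and its simulation power has recently been studied. Ahmed and Smith [5] used a fractional form of extendibility to show that it cannot simulate a less noisy erasure channel. Castro-Landolt, Ahmed, and Smith [6] determined its optimal entanglement fidelity for unlimited uses. Kondra *et al.* [7] proved a strong converse for all antidegradable channels. In each case the target is harder to share among several receivers than the resource is.

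One might therefore expect a sufficiently extendible target to be simulable. Indeed, $k$ uses of a large enough erasure channel simulate any $k$-extendible channel with error at most $(1-\eta)^k$: send each of the $k$ outputs separately, and keep one that arrives. This protocol fails only when nothing arrives. With $n\gg k$ uses that event has vanishing probability, so coding might be expected to remove the error.

We show that it does not. The following statements hold for one-way protocols using any number of erasure or pure-loss channels with $0<\eta<1/2$. Their impossibility parts hold for all lossy resources, as defined in Section II B.

1. For every $k$, the channel that keeps one of $k$ symmetric qubits is $k$-extendible, but its simulation error is bounded away from zero (Theorem 4). A channel with 49% transmissivity is not even three-extendible, yet it fails to simulate some targets that are a million-extendible.
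2. Finitely many pure inputs can be mapped, with vanishing error, to some family of pairwise distinct pure outputs exactly when they are linearly independent (Theorem 5).
3. If the receiver ends with a qubit, the ranges of distributable states are exactly the subspaces that occur as ranges of $k$-extendible states for all $k$ (Theorem 6).

In the last two statements, the infinitely many constraints of the extendibility hierarchy all apply as soon as the loss exceeds one half.

Here is the idea for the first statement. Suppose that Alice holds $k$ copies of $(|0\rangle+e^{i\varphi}|1\rangle)/\sqrt2$. Everything she sends is a trigonometric polynomial in $\varphi$ of degree at most $k$. If Bob obtains a pure copy, then an observer of systems that Bob did not receive sees degree at most $k-1$. Our main inequality says that whatever two disjoint observers can detect with a product observable is also visible to one slightly larger observer. A slightly smaller observer therefore sees degree at most $k-2$. Repeating the argument leads to a contradiction.

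The closest classical result known to us is that erasure channels cannot realize random oblivious transfer with one-way communication [8]. Classically one can exploit correlation inequalities for monotone events. We do not use these, since the decoders for overlapping sets of quantum systems need not commute. Complex analysis was applied to erasure noise in [9], and signed averages over placements of a decoder appear in [7]. We also use the tensorization of maximal correlation [10]. Linear independence is familiar as the criterion for probabilistic cloning [11].

### A. Organization of the paper

Section II defines lossy resources and puts one-way protocols in a normal form. Section III introduces teleportation from $k$ copies. Section IV states the continuation inequality and a general lower bound derived from it. Section V contains the three main theorems, Section VI gives examples, and Section VII lists open questions. The proofs are in the appendices.

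## II. Background on extendibility and lossy resources

### A. States, channels, and simulation

All systems other than bosonic modes are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ for the operator, trace, and Hilbert–Schmidt norms. A contraction is an operator with $\|O\|\le1$.

A state $\rho_{AB}$ is $k$-extendible if some state on $AB_1\cdots B_k$ has every $AB_i$ marginal equal to $\rho$. A channel from $A$ to $B$ is $k$-extendible if it is every marginal of some channel from $A$ to $B_1\cdots B_k$. Two-extendible channels are also called antidegradable.

As in [1], let $e_{\rm 1WL}(\mathcal N,\mathcal R)$ be the least normalized diamond distance between a target channel $\mathcal N$ and a channel obtained from a resource $\mathcal R$ by one-way LOCC from Alice to Bob. Shared randomness is allowed. We call $\mathcal N$ *simulable* from $\mathcal R$ if
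$$\inf_n e_{\rm 1WL}(\mathcal N,\mathcal R^{\otimes n})=0 .$$
A state $\rho_{RB}$, with $R$ held by Alice, is *distributable* if one-way protocols using $\mathcal R^{\otimes n}$ approximate it arbitrarily well.

### B. Lossy resources

Let $\mathcal E_\eta$ be the erasure channel that transmits its input with probability $\eta$ and otherwise outputs an orthogonal flag. Fix $\gamma\in(0,1)$. A *$\gamma$-lossy resource* is one of the following, possibly followed by a further channel on Bob's side:

- a channel $\mathcal E_{1-\gamma}\circ\mathcal A$, with $\mathcal A$ antidegradable;
- a state $(\mathrm{id}\otimes\mathcal E_{1-\gamma})(\sigma_{AB})$, with $\sigma$ two-extendible.

A protocol may combine different $\gamma$-lossy resources of arbitrary dimensions.

For $0<\eta<1/2$, the channel $\mathcal E_\eta$ is $(1-2\eta)$-lossy, because $\mathcal E_{1/2}$ is antidegradable. The bosonic pure-loss channel of transmissivity $\eta$ and the qubit erasure channel $\mathcal E_\eta$ approximate each other's protocols arbitrarily well (Appendix A). Our results thus apply to both.

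### C. A normal form for one-way protocols

Replace each of the $n$ underlying channels or states by a two-extension. This produces $2n$ *shares*, two for each resource. A *pattern* $x=(x_1,\dots,x_n)$, with $x_i\subseteq\{1,2\}$, specifies a set of shares. Bob's actual input is reproduced by giving him the shares in a pattern $y\sim\mu^{\otimes n}$, where
$$\mu(\emptyset)=\gamma,\qquad \mu(\{1\})=\mu(\{2\})=\frac{1-\gamma}{2}. \tag{1}$$
Conditioned on the shared randomness and Alice's classical message, the final state has the form
$$\rho_{RB}=\mathbb E_{y\sim\mu^{\otimes n}}\,(\mathrm{id}_R\otimes\mathcal D_y)(\omega_{Ry}). \tag{2}$$
Here $\omega$ is a state of $R$ and all the shares, $\omega_{Ry}$ is its marginal, and $\mathcal D_y$ is a channel from the shares in $y$ to $B$.

Let $\mathsf L_\gamma$ be the closed convex hull of the states (2), for all $n$ and all share dimensions. It contains every state distributable with $\gamma$-lossy resources. It is also closed under *filters*
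$$\rho\mapsto K_R\,\rho\,K_R^\dagger\big/\operatorname{Tr}[K_R\,\rho\,K_R^\dagger]$$
with nonzero denominator. To see this, apply the filter to $\omega$, reweight mixtures, and pass to limits.

## III. Quantifying the performance of teleportation from several copies

### A. Simulation error

Let $\mathcal K_k$ be the channel from the symmetric subspace of $k$ qubits to one qubit that discards the other $k-1$. It is $k$-extendible, and it maps $k$ copies of any pure state to one copy. Without entanglement, Alice and Bob can perform this task with average infidelity $1/(k+2)$ [12].

We will test a simulating channel $\mathcal S$ only on the equatorial states $|\varphi\rangle=(|0\rangle+e^{i\varphi}|1\rangle)/\sqrt2$. Define
$$\varepsilon_k(\mathcal S):=1-\int_0^{2\pi}\frac{d\varphi}{2\pi}\,\langle\varphi|\,\mathcal S\big(|\varphi\rangle\!\langle\varphi|^{\otimes k}\big)\,|\varphi\rangle . \tag{3}$$
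Then $\varepsilon_k(\mathcal S)\le\frac12\|\mathcal S-\mathcal K_k\|_\diamond$.

### B. The extendibility bounds vanish

A bipartite channel is $\ell$-PPT-extendible if it has an extension to $\ell$ Bobs that is permutation covariant, non-signaling from each Bob, and completely PPT preserving across every cut [1, 3]. Optimizing over these channels gives a semi-definite lower bound $e_{\ell\rm PE}\le e_{\rm 1WL}$. The case $\ell=2$ is the bound of [1].

**Proposition 1.** *Let $\rho^\eta$ be the Choi state of the qubit erasure channel $\mathcal E_\eta$. For $2\le\ell\le k$ and $m\ge1$,*
$$e_{\ell\rm PE}\big(\mathcal K_k,(\rho^\eta)^{\otimes km}\big)\le(1-\eta)^m .$$

**Proof.** See Appendix B. ∎

For $\eta>0$, the first $k$ levels of the hierarchy therefore give no positive bound on simulating $\mathcal K_k$ with unlimited resources.

## IV. Lower bounds independent of the number of resources

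### A. A continuation inequality

Consider an observer who, for each resource, receives both shares with probability $u$ and otherwise receives what Bob would. Her pattern has distribution $\nu_u^{\otimes n}$, where
$$\nu_u:=(1-u)\,\mu+u\,\delta_{\{1,2\}} .$$
For an operator $\Delta$ on the shares, let $\Delta_x$ be its partial trace onto the shares in $x$. Define its *visibility* by
$$V_\Delta(u):=\mathbb E_{x\sim\nu_u^{\otimes n}}\|\Delta_x\|_1 . \tag{4}$$
It is nondecreasing in $u$, because the partial trace contracts the trace norm.

For $0\le u\le\gamma/2$, this observer fits alongside Bob. Draw $y\sim\mu$, and then draw $x$ with the following conditional probabilities:

| | $x=\emptyset$ | $x=\{1\}$ | $x=\{2\}$ | $x=\{1,2\}$ |
|---|---|---|---|---|
| $y=\{1\}$ | $\gamma/2$ | $0$ | $1-\gamma/2$ | $0$ |
| $y=\{2\}$ | $\gamma/2$ | $1-\gamma/2$ | $0$ | $0$ |
| $y=\emptyset$ | $\frac{1+\gamma}{2}-u$ | $\frac{(1-\gamma)(\gamma-2u)}{4\gamma}$ | $\frac{(1-\gamma)(\gamma-2u)}{4\gamma}$ | $u/\gamma$ |

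Call the joint distribution $\pi_1$. Under it, $x\sim\nu_u$ and $x\cap y=\emptyset$.

**Proposition 2.** *Let $0\le u\le\gamma/2$ and $0<w\le1/2$, and let $\|\Delta\|_1\le1$. For every pattern $x$, let $O_x$ and $O'_x$ be contractions acting on the shares in $x$. Then*
$$\Big|\mathbb E_{(x,y)\sim\pi_1^{\otimes n}}\operatorname{Tr}[\Delta\,O_xO'_y]\Big|\le V_\Delta(u+w)^{\theta},\qquad \theta=\tfrac12\,w^{8\pi/\gamma}. \tag{5}$$

**Proof.** See Appendix C. ∎

For small $u$ and $w$, the two observers on the left hold almost twice as many shares as the single observer on the right. It is essential that $O_x$ does not depend on $y$ and that $O'_y$ does not depend on $x$.

### B. A bound from the range of the target

Let $\Pi$ be a projector on $RB$. A *ladder* of length $m$ for $\Pi$ consists of operators $a_0=0,a_1,\dots,a_m$ on $R$ and $b_1,\dots,b_m$ on $B$ such that
$$\Pi\,(a_l\otimes I)\,\Pi=\Pi\,(a_{l-1}\otimes b_l)\,\Pi,\qquad l=1,\dots,m. \tag{6}$$

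**Proposition 3.** *Suppose that $\Pi$ has a ladder with $\|a_l\|\le1$ and $\|b_l\|\le\beta$, where $\beta\ge1$. Let $\rho\in\mathsf L_\gamma$ and $\varepsilon=1-\operatorname{Tr}[\Pi\rho]$. Then*
$$|\operatorname{Tr}[a_m\rho_R]|\le(\beta+1)^2\Big(2(\beta+1)\sqrt\varepsilon\Big)^{\theta^{m-1}},\qquad \theta=\frac12\Big(\frac{\gamma}{2m}\Big)^{8\pi/\gamma}. \tag{7}$$

**Proof.** See Appendix D. ∎

**Remark.** For an $m$-extendible state supported on $\Pi$, applying (6) once to each of $m$ Bobs gives $\operatorname{Tr}[a_m\rho_R]=0$. A lossy resource may have room for only two Bobs. Proposition 2 lets us merge those two into one slightly larger observer after each step, which makes room for the next Bob.

## V. Limits on teleportation and channel simulation

### A. Teleportation from $k$ copies

The relevant subspace of $\mathbb C^{k+1}\otimes\mathbb C^2$ is
$$\mathcal T_k:=\operatorname{span}\{v_0,\dots,v_{k-1}\},\qquad v_i:=|i\rangle|0\rangle+|i+1\rangle|1\rangle . \tag{8}$$

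**Theorem 4.** *For $k\ge1$ and $\gamma\in(0,1)$, set*
$$c(k,\gamma):=\frac1{72}\,81^{-\theta^{-k}},\qquad \theta=\frac12\Big(\frac{\gamma}{2k+2}\Big)^{8\pi/\gamma}.$$

1. *Every state of $\mathbb C^{k+1}\otimes\mathbb C^2$ in $\mathsf L_\gamma$ has weight at least $2c(k,\gamma)$ outside $\mathcal T_k$.*
2. *Every channel $\mathcal S$ implemented by one-way LOCC and any number of $\gamma$-lossy resources satisfies $\varepsilon_k(\mathcal S)\ge c(k,\gamma)$.*

*In particular, for $0<\eta<1/2$,*
$$c(k,1-2\eta)\le\inf_n e_{\rm 1WL}\big(\mathcal K_k,\mathcal E_\eta^{\otimes n}\big)\le(1-\eta)^k . \tag{9}$$

**Proof.** See Appendix E. ∎

**Remark.** The assumption $\gamma>0$ cannot be dropped, since $\mathcal K_k$ is itself antidegradable for $k\ge2$. The theorem shows that any erasure added to $\mathcal K_k$ is irreparable: the resulting channel cannot simulate $\mathcal K_{k'}$ for any $k'$.

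### B. Pure outputs

**Theorem 5.** *Let $\psi_1,\dots,\psi_N$ be unit vectors of a system $A$.*

1. *Suppose that they are linearly dependent, and let $\phi_1,\dots,\phi_N$ be pairwise distinct pure states. There is a constant $c>0$, depending only on these states and on $\gamma$, such that every channel $\mathcal S$ implemented by one-way LOCC and $\gamma$-lossy resources satisfies*
$$\max_i\Big(1-\langle\phi_i|\,\mathcal S(|\psi_i\rangle\!\langle\psi_i|)\,|\phi_i\rangle\Big)\ge c .$$
2. *Suppose that they are linearly independent, and let $\eta>0$. Then some channel simulable from $\mathcal E_\eta$ maps them to pairwise distinct pure states.*

**Proof.** See Appendix F. ∎

Consequently, a channel that is simulable from a lossy resource and has input dimension $d_A$ has at most $d_A$ distinct pure output states.

### C. Ranges of distributable states for a qubit receiver

A subspace $\mathcal V\subseteq R\otimes\mathbb C^2$ defines a pair of linear maps $\langle0|,\langle1|:\mathcal V\to R$. Kronecker's classification of matrix pencils [13, Chapter XII] gives direct sums, not necessarily orthogonal,
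$$R=R_0\oplus R_1\oplus\dots\oplus R_p,\qquad \mathcal V=\mathcal V_1\oplus\dots\oplus\mathcal V_p,\qquad \mathcal V_t\subseteq R_t\otimes\mathbb C^2 .$$
For each block there are a basis $|0\rangle,\dots,|r\rangle$ of $R_t$ and an orthonormal basis of $\mathbb C^2$ in which $\mathcal V_t$ has one of three forms. We use the vectors $v_i$ from (8), with the convention $|{-1}\rangle=|r+1\rangle=0$:

- *tall:* $\operatorname{span}\{v_0,\dots,v_{r-1}\}$, with $r\ge1$;
- *square:* $\operatorname{span}\{v_0,\dots,v_r\}$;
- *wide:* $\operatorname{span}\{v_{-1},\dots,v_r\}$.

The square blocks are the Jordan blocks, with the eigenvalue moved to zero by the choice of qubit basis.

**Theorem 6.** *Let $0<\eta<1/2$, and let $\mathcal V\subseteq R\otimes\mathbb C^2$ be a nonzero subspace. The following are equivalent.*

1. *$\mathcal V$ is the range of a state distributable with $\mathcal E_\eta$.*
2. *For every $k$, $\mathcal V$ is the range of a $k$-extendible state.*
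3. *$\mathcal V$ has no tall block.*

*Moreover, for every $\gamma\in(0,1)$, the range of every state of $R\otimes\mathbb C^2$ in $\mathsf L_\gamma$ has these properties.*

**Proof.** See Appendix G. ∎

Square and wide blocks contain product vectors. Hence, if a channel with qubit output is simulable from a lossy resource, the span of its Kraus operators contains an operator of rank one.

## VI. Examples

### A. Erasure, pure-loss, and depolarizing channels

For $\eta>1/2$ the erasure channel has positive quantum capacity [4], so it simulates every channel. For $\eta<1/2$ it simulates none of the channels $\mathcal K_k$. The threshold for teleportation from $k$ copies with vanishing error is therefore $1/2$ for every $k$. The same holds for the pure-loss channel. Our argument makes no statement at $\eta=1/2$ itself.

A two-qubit isotropic state with fidelity $F\in(1/4,3/4)$ arises from the two-extendible state with $F=3/4$ by erasing Bob's qubit with probability $\gamma=(3-4F)/2$ and replacing it with the maximally mixed state. The impossibility results therefore cover these states and the corresponding depolarizing channels.

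### B. Finite sets of signal states

The symmetric subspace of $k$ qubits has dimension $k+1$. By Theorem 5, a promise that the unknown qubit is one of $k+2$ given distinct pure states does not remove the obstruction. For instance, two copies of one of the four BB84 states cannot be converted into one copy at the receiver with vanishing error. The same is true of four copies of one of the six Pauli eigenstates.

### C. Multiplexed teleportation with feedback

Suppose that Alice has $k$ quantum memories of arbitrary size. In a first stage, she and Bob run any one-way protocol over $\gamma$-lossy resources, which may encode jointly across all the memories. Bob then returns an index $j\in\{1,\dots,k\}$. Finally, Alice teleports a qubit by a one-way protocol in which she acts only on that qubit and memory $j$.

The normalized diamond error of this procedure is at least $c(k,\gamma)$. To see this, give Alice $k$ copies of the input. She performs her final operation on every memory, using one copy for each, and sends all $k$ messages. Bob uses only message $j$. His output is unchanged and no feedback is used, so Theorem 4 applies.

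Thus the length of the feedback message in such a scheme must diverge as the error tends to zero, however many resources are consumed.

## VII. Conclusion

We have shown that no finite level of extendibility guarantees that a channel can be simulated with a lossy resource. For erasure channels with more than half loss, we determined which sets of pure inputs can have distinct pure outputs. We also determined which subspaces are ranges of distributable states when the receiver holds a qubit.

Several questions remain open.

1. For fixed $\gamma$, the lower bound in (9) has the form $\exp(-k^{O(k)})$, while the upper bound is $\exp(-\Theta(k))$. We have not determined the true decay.
2. We do not know whether conditions 1 and 2 of Theorem 6 remain equivalent for larger receivers. The antisymmetric subspace is a natural test case.
3. Section VI C assumes that the feedback selects one of several separate memories. Our proof does not cover arbitrary feedback-dependent operations on Alice's whole laboratory.

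## Appendix A: Erasure and pure-loss channels

The pure-loss channel has the isometric extension
$$|m\rangle\mapsto\sum_l\sqrt{\tbinom ml\eta^l(1-\eta)^{m-l}}\;|l\rangle_B|m-l\rangle_E . \tag{A1}$$
Sending a single photon in a superposition of two modes realizes the qubit erasure channel.

The converse is the standard spin-to-boson limit [14]. Encode $|m\rangle$ as the Dicke state $|D^N_m\rangle$ of $N$ qubits with $m$ excitations. If $r$ qubits arrive, then
$$|D_m^N\rangle=\sum_l\sqrt{\tbinom rl\tbinom{N-r}{m-l}\big/\tbinom Nm}\;|D^r_l\rangle\,|D^{N-r}_{m-l}\rangle .$$
Bob relabels $|D^r_l\rangle$ as $|l\rangle$. As $N\to\infty$, the ratio $r/N$ tends to $\eta$ in probability, and the amplitudes tend to those in (A1). With a fixed photon-number cutoff this is convergence in diamond norm. The cutoff is removed by approximating, in trace norm, the state that a given protocol feeds to the channels.

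## Appendix B: Proof of Proposition 1

Divide the resource states into $k$ blocks of size $m$. Alice and $\ell$ Bobs share a uniformly random injection $i\mapsto j_i$ from $\{1,\dots,\ell\}$ to $\{1,\dots,k\}$. Bob $i$ reports the first unerased position in block $j_i$, and Alice teleports input qubit $j_i$ to him through that position. If there is no such position, he outputs a fixed state.

This is a multipartite LOCC channel, so it is completely PPT preserving across every cut. It is permutation covariant. The report of Bob $i$ affects only his own output and Alice's measurement on input $j_i$ and block $j_i$, which she discards. Hence he cannot signal to the others. The marginal channel implements $\mathcal K_k$ exactly, except with probability $(1-\eta)^m$. ∎

## Appendix C: Proof of Proposition 2

### 1. Interpolating between two couplings

Define a second joint distribution $\pi_0$ as follows. Draw $y\sim\mu$, and set $x=\{1,2\}$ with probability $u$ and $x=y$ otherwise. It has the same marginals as $\pi_1$, and it satisfies $y\subseteq x$. For $z\in\mathbb C$, let $\pi_z=(1-z)\pi_0+z\pi_1$, and define the polynomial
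$$g(z):=\sum_{x,y}\pi_z^{\otimes n}(x,y)\operatorname{Tr}[\Delta\,O_xO'_y].$$
We must bound $|g(1)|$.

For real $z\in[0,w]$, sample each coordinate from $\pi_0$ with probability $1-z$ and from $\pi_1$ otherwise. Set $x'_i=x_i$ in the first case and $x'_i=\{1,2\}$ in the second. Then $x'$ contains both $x$ and $y$, and its distribution is $\nu_{u+z(1-u)}^{\otimes n}$. The product $O_xO'_y$ is a contraction on the shares in $x'$. Therefore
$$|g(z)|\le V_\Delta(u+w),\qquad z\in[0,w]. \tag{C1}$$

### 2. A bound on a complex domain

For $j\in\{0,1\}$, define $K_j:L^2(\nu_u)\to L^2(\mu)$ by $(K_jf)(y)=\mathbb E_{\pi_j}[f(x)\mid y]$. Both maps are contractions. Both fix the constant function and send mean-zero functions to mean-zero functions.

Under $\pi_1$, the value $x=\emptyset$ has conditional probability at least $\alpha=\gamma/2$ for every $y$. Thus $K_1f=\alpha f(\emptyset)+(1-\alpha)Qf$ for a Markov kernel $Q$ satisfying $(1-\alpha)\mu Q\le\nu_u$. For mean-zero $f$, this gives
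$$\|K_1f\|^2=(1-\alpha)^2\operatorname{Var}_\mu(Qf)\le(1-\alpha)^2\,\mathbb E_{\mu Q}|f|^2\le(1-\alpha)\|f\|^2 .$$
So $K_1$ has norm at most $s:=1-\gamma/4$ on mean-zero functions. It follows that $K_z=(1-z)K_0+zK_1$ is a contraction whenever
$$|1-z|+s|z|\le1 . \tag{C2}$$
Its tensor powers are then contractions too.

Factor $\Delta=YZ$ with $\|Y\|_2,\|Z\|_2\le1$, and put $f(x)=ZO_x$. With $K_z^{\otimes n}$ acting entrywise on matrix-valued functions,
$$g(z)=\mathbb E_y\operatorname{Tr}\big[(K_z^{\otimes n}f)(y)\,O'_yY\big].$$
The Cauchy–Schwarz inequality gives $|g(z)|\le1$ on the region (C2).

Let $h=\gamma/16$, and consider the half-strip
$$H=\{\zeta:\operatorname{Re}\zeta<h,\ |\operatorname{Im}\zeta|<h\}.$$
For $\zeta\in H$, we can write $e^\zeta=tz'$ with $t\in(0,1]$ and $|z'-1|\le e^{\sqrt2h}-1\le2h$. Then
$$|1-e^\zeta|+s|e^\zeta|\le1-t+t\big(2h+s(1+2h)\big)\le1-t+t(s+4h)=1 .$$
Thus $|g(e^\zeta)|\le1$ on $H$. By (C1), it is at most $V_\Delta(u+w)$ on the ray $(-\infty,\ln w]$.

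### 3. The two-constants theorem

We use the following form of this theorem [15]. Suppose that a holomorphic function on a simply connected proper domain has modulus at most $1$, and has boundary values of modulus at most $V\le1$ on a boundary set $E$. Then its modulus at a point is at most $V^{p}$, where $p$ is the harmonic measure of $E$ from that point.

Apply it to $H$ with the ray removed, at the point $\zeta=0$. The map $\zeta\mapsto\sinh\frac{\pi(h-\zeta)}{2h}$ takes $H$ conformally onto the right half-plane. It sends $0$ to $M_0=\sinh\frac\pi2$, and it sends the ray to $[M,\infty)$, where
$$M=\sinh\Big(\frac\pi2+\frac{\pi}{2h}\ln\frac1w\Big).$$
The further map $q\mapsto\sqrt{q^{-2}-M^{-2}}$ takes the slit half-plane onto the right half-plane and opens the slit into the segment $[-i/M,i/M]$. Hence
$$p=\frac2\pi\arcsin\frac{M_0}{M}\ge\frac2\pi\,(1-e^{-\pi})\,w^{\pi/(2h)}\ge\frac12\,w^{8\pi/\gamma}.$$
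Since $V_\Delta(u+w)\le1$, this proves (5). ∎

## Appendix D: Proof of Proposition 3

The left side of (7) is convex in $\rho$, the right side is concave, and both are continuous. It therefore suffices to treat a state of the form (2). Put
$$w=\frac\gamma{2m},\qquad \delta=2(\beta+1)\sqrt\varepsilon,\qquad \Delta^l=\operatorname{Tr}_R[a_l\,\omega],\qquad e_l=V_{\Delta^l}\big((m-l)w\big).$$
Then $\|\Delta^l\|_1\le1$ and $e_0=0$. If $\delta\ge1$ the claim is immediate, so assume $\delta<1$.

Fix $l\ge1$ and let $u=(m-l)w$. For each $x$, choose a contraction $O_x$ on the shares in $x$ with $\operatorname{Tr}[\Delta^lO_x]=\|\Delta^l_x\|_1$. Draw $(x,y)\sim\pi_1^{\otimes n}$. The two patterns are disjoint, so we may apply $\mathcal D_y$ while retaining the shares in $x$. Let $\xi^{x,y}$ be the resulting state of $R$, $B$, and those shares. Its weight $\varepsilon_y$ outside $\Pi$ depends only on $y$ and has mean $\varepsilon$.

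The operator $X=a_l\otimes I-a_{l-1}\otimes b_l$ has norm at most $\beta+1$. By (6),
$$X=(I-\Pi)X+\Pi X(I-\Pi).$$
Applying Cauchy–Schwarz to each term gives
$$\big|\operatorname{Tr}[(X\otimes O_x)\,\xi^{x,y}]\big|\le2(\beta+1)\sqrt{\varepsilon_y}.$$
On the other hand,
$$\operatorname{Tr}[(X\otimes O_x)\,\xi^{x,y}]=\|\Delta^l_x\|_1-\operatorname{Tr}\big[\Delta^{l-1}O_x\,\mathcal D_y^\dagger(b_l)\big].$$
Average over $(x,y)$, and apply Proposition 2 to $\Delta^{l-1}$ with the contractions $O'_y=\mathcal D_y^\dagger(b_l)/\beta$. Since $\mathbb E\sqrt{\varepsilon_y}\le\sqrt\varepsilon$, we obtain
$$e_l\le\beta\,e_{l-1}^{\theta}+\delta .$$

We claim that $e_l\le(\beta+1)^2\delta^{\theta^{l-1}}$. For $l=1$ this follows from $e_0=0$. For the inductive step, $\theta\le1/2$ and $\delta<1$ give
$$e_l\le\big(\beta(\beta+1)+1\big)\,\delta^{\theta^{l-1}}\le(\beta+1)^2\,\delta^{\theta^{l-1}} .$$
Finally, $|\operatorname{Tr}[a_m\rho_R]|=|\operatorname{Tr}\Delta^m|\le e_m$. ∎

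## Appendix E: Proof of Theorem 4

### 1. A ladder for $\mathcal T_k$

Let $\Pi$ project onto $\mathcal T_k$, and let $S=\sum_{i=0}^{k-1}|i+1\rangle\!\langle i|$, so that $S^{k+1}=0$. For $0\le i,j\le k-1$ and $p\ge0$,
$$\langle v_j|\,S^p\otimes I\,|v_i\rangle=2\delta_{j,i+p}=\langle v_j|\,S^{p+1}\otimes2|1\rangle\!\langle0|\,|v_i\rangle .$$
Thus $a_l=S^{k+1-l}$ and $b_l=2|1\rangle\!\langle0|$ form a ladder of length $k+1$, with $a_{k+1}=I$ and $\beta=2$. Proposition 3 gives $1\le9\,(6\sqrt\varepsilon)^{\theta^k}$. Equivalently, $\varepsilon\ge2c(k,\gamma)$.

### 2. Evaluating the infidelity

Apply $\mathcal S$ to the second system of the unit vector
$$|\Psi\rangle=2^{-k/2}\sum_{m=0}^k\tbinom km^{1/2}\,|m\rangle_R\,|D^k_m\rangle .$$
The resulting state $\rho$ lies in $\mathsf L_\gamma$. With $\langle\tilde\varphi|=\sum_me^{im\varphi}\langle m|$, we have $\langle\tilde\varphi|_R|\Psi\rangle=|\varphi\rangle^{\otimes k}$. Therefore $\varepsilon_k(\mathcal S)=\operatorname{Tr}[\Lambda\rho]$, where
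$$\Lambda=\int\frac{d\varphi}{2\pi}\,|\tilde\varphi\rangle\!\langle\tilde\varphi|\otimes\big(I-|\varphi\rangle\!\langle\varphi|\big)=\frac12\Big(I-S\otimes|1\rangle\!\langle0|-S^\dagger\otimes|0\rangle\!\langle1|\Big).$$
This operator vanishes on $\mathcal T_k$. It has eigenvalue $1$ on the vectors $|i\rangle|0\rangle-|i+1\rangle|1\rangle$ with $0\le i<k$, and eigenvalue $1/2$ on $|k\rangle|0\rangle$ and $|0\rangle|1\rangle$. Hence $\Lambda\ge(I-\Pi)/2$, and so $\varepsilon_k(\mathcal S)\ge c(k,\gamma)$.

The lower bound in (9) follows. For the upper bound, send each input qubit through its own channel, and let Bob keep one that arrives. ∎

## Appendix F: Proof of Theorem 5

### 1. Linearly dependent inputs

Let $\sum_i\alpha_i\psi_i=0$. Relabel so that $\alpha_1\ne0$ and so that $\langle\phi_1|\phi_i\rangle\ne0$ exactly for $i\le m$. Let $\rho_{RB}\in\mathsf L_\gamma$ be the Choi state of $\mathcal S$. Writing a bar for complex conjugation, define
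$$\Lambda=\sum_i|\bar\psi_i\rangle\!\langle\bar\psi_i|\otimes\big(I-|\phi_i\rangle\!\langle\phi_i|\big).$$
Then $d_A\operatorname{Tr}[\Lambda\rho]$ is the sum of the $N$ infidelities. Let $\Pi$ project onto $\ker\Lambda$. A fixed multiple of $\Lambda$ dominates $I-\Pi$, so it suffices to bound $1-\operatorname{Tr}[\Pi\rho]$ from below.

Put $E_i=|\bar\psi_1\rangle\!\langle\bar\psi_i|$, so that $\sum_i\alpha_iE_i=0$. For $v\in\ker\Lambda$, the vector $(\langle\bar\psi_i|\otimes I)v$ is proportional to $\phi_i$. Hence, for every operator $b$,
$$\Pi(E_i\otimes b)\Pi=\langle\phi_1|b|\phi_i\rangle\,G_i,\qquad G_i:=\Pi\big(E_i\otimes|\phi_1\rangle\!\langle\phi_i|\big)\Pi . \tag{F1}$$

For $2\le l\le m$, choose a vector $\chi_l$ with $\langle\chi_l|\phi_1\rangle=1$ and $\langle\chi_l|\phi_l\rangle=0$. This is possible because the output states are distinct. Set $b_1=0$ and $b_l=|\phi_1\rangle\!\langle\chi_l|$ for $l\ge2$. For $1\le l\le m$, define
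$$a_l=\sum_{i\le m}\alpha_i\Bigg(\prod_{j=2}^l\frac{\langle\chi_j|\phi_i\rangle}{\langle\phi_1|\phi_i\rangle}\Bigg)E_i .$$
Since $a_1=-\sum_{i>m}\alpha_iE_i$, Eq. (F1) gives $\Pi(a_1\otimes I)\Pi=0$. For $l\ge2$, it gives (6) term by term. So these operators form a ladder.

At the last step only $i=1$ survives. Thus $a_m=\alpha_1E_1$ and $\operatorname{Tr}[a_m\rho_R]=\alpha_1/d_A\neq0$. Rescale the $\alpha_i$ so that $\|a_l\|\le1$ for all $l$. Proposition 3 now bounds $1-\operatorname{Tr}[\Pi\rho]$ from below by a positive constant independent of $\mathcal S$.

### 2. Linearly independent inputs

We use the Gram-matrix description of pure-state transformations [16]. Choose distinct coherent states $|z_1\rangle,\dots,|z_N\rangle$. The matrix $\big(\langle\psi_i|\psi_j\rangle\big)$ is positive definite. For sufficiently small amplitudes $z_i$, so is the matrix with entries $\langle\psi_i|\psi_j\rangle/\langle z_i|z_j\rangle$. The latter is therefore the Gram matrix of unit vectors $f_i$, and $\psi_i\mapsto|z_i\rangle\otimes f_i$ is an isometry on the span of the inputs.

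Alice extends this map to a channel on $A$, discards the second system, and sends the mode through the pure-loss channel. Bob receives the distinct pure states $|\sqrt\eta\,z_i\rangle$. He applies any channel into their finite-dimensional span that acts as the identity on that span. By Appendix A, the resulting channel is simulable from $\mathcal E_\eta$. ∎

## Appendix G: Proof of Theorem 6

### 1. Tall blocks are excluded

Suppose that the range of $\rho$ has a tall block $\mathcal V_t$. Apply the filter that projects $R$ onto $R_t$ along the other summands and makes the chosen basis of $R_t$ orthonormal. The resulting state has range $\mathcal T_r$.

If $\rho\in\mathsf L_\gamma$, this contradicts Theorem 4. That proves $1\Rightarrow3$, and it shows that condition 3 holds for the range of every such state in $\mathsf L_\gamma$.

Filters preserve extendibility. To prove $2\Rightarrow3$, it therefore suffices to show that no state supported on $\mathcal T_r$ is $(r+1)$-extendible. Let $v$ lie in the range of such an extension, and contract it with $\sum_{i=0}^rz^i\langle i|_R$. The result $v(z)$ is a vector-valued polynomial of degree at most $r$.

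By (8), each of the $r+1$ qubits of $v(z)$ is proportional to $|0\rangle+z|1\rangle$. Thus
$$v(z)=p(z)\,\big(|0\rangle+z|1\rangle\big)^{\otimes(r+1)},$$
where $p(z)=\langle0\cdots0|v(z)\rangle$ is a polynomial. The coefficient of $|1\cdots1\rangle$ is $z^{r+1}p(z)$, which has degree at most $r$ only if $p=0$. Hence $v=0$, a contradiction.

### 2. Square and wide blocks are attainable

We show that a subspace without tall blocks is the range of a state produced with one pure-loss channel of any transmissivity $\eta\in(0,1)$. This proves $3\Rightarrow1$, by Appendix A. It also proves $3\Rightarrow2$, because a balanced $k$-port beam splitter shows that transmissivity $1/k$ is $k$-extendible.

The range of a mixture is the sum of the ranges, so we may treat one block at a time. Alice may filter her reference system before transmission, and Bob may rotate his qubit.

A wide block is spanned by the product vectors
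$$\sum_{i=-1}^rz^{i+1}v_i=\Big(\sum_{i=0}^rz^i|i\rangle\Big)\otimes\big(z|0\rangle+|1\rangle\big),\qquad z\in\mathbb C .$$
It is therefore the range of a separable state.

For a square block, Alice prepares a state proportional to $\sum_{m=0}^r|m\rangle|m\rangle/\sqrt{m!}$ and transmits the second system. By (A1), the joint state is proportional to
$$\sum_{l+e\le r}A_lB_e\,|l+e\rangle_R\,|l\rangle\,|e\rangle_E,\qquad A_l=\sqrt{\frac{\eta^l}{l!}},\quad B_e=\sqrt{\frac{(1-\eta)^e}{e!}} .$$
Set $t=\sqrt{\eta/(2r+2)}$, and define
$$q_0=0,\qquad q_{l+1}=\frac{t^2(l+1)(1-q_l)}{\eta}.$$
Then $0\le q_l\le1/2$ for $l\le r+1$, and $A_{l+1}\sqrt{q_{l+1}}=tA_l\sqrt{1-q_l}$.

Bob applies the isometry
$$|l\rangle\mapsto\sqrt{1-q_l}\,|0\rangle_B|l\rangle_G+\sqrt{q_l}\,|1\rangle_B|l-1\rangle_G$$
and discards $G$. For $l+e=i\le r$, the component of the state along $|l\rangle_G|e\rangle_E$ is a nonzero multiple of
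$$|i\rangle|0\rangle+t\,|i+1\rangle|1\rangle,$$
with $|r+1\rangle=0$. These vectors span the range of the state on $RB$. The filter $|i\rangle\mapsto t^{-i}|i\rangle$ turns them into multiples of $v_0,\dots,v_r$, which span the square block. ∎
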